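# Nonlinear rescaling with inexact minimization: exponential penalties versus modified barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonlinear rescaling (NR) method alternates an unconstrained minimization with an explicit multiplier update. Polyak and Teboulle proved that it converges when the minimizations are exact and the derivative of the scaling function $\psi$ is logarithmically convex. We study how far this theorem extends to inexact minimization. We keep their setting (convex programs with a Slater point and a nonempty bounded optimal set, and a fixed parameter) and assume that $\psi''$ is Lipschitz near zero. We first show that all summable errors in the subproblem values are tolerated if and only if $\psi''/\psi'$ is bounded and $t\psi'(t)$ is bounded above. All summable gradient residuals are tolerated if and only if $\psi$ is a barrier. No function in the class has both properties. We then determine the worst-case accuracy in value needed by the two classical modified barriers. For the logarithmic barrier, the threshold at step $s$ is the reciprocal of a tower of exponentials of height $s/2$. For the hyperbolic barrier on linear programs, errors $\exp(-\lambda^s)$ are tolerated when $\lambda$ exceeds the golden ratio and can cause divergence when $\lambda$ is smaller.

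*Keywords:* Convex optimization; Nonlinear rescaling; Modified barrier functions; Inexact multiplier methods; Lower bounds

## 1. Introduction

A basic feature of the quadratic augmented Lagrangian method is that its subproblems need not be solved exactly. Rockafellar [9] showed that, with a fixed parameter, convergence is preserved if the $s$th subproblem is solved to within $\varepsilon_s$ of its optimal value and $\sum\sqrt{\varepsilon_s}<\infty$. A single schedule, such as $\varepsilon_s=s^{-3}$, therefore serves for all starting points and all convex programs with a saddle point.

Nonquadratic multiplier methods [1,7,11] have smoother subproblems. Polyak and Teboulle [8] treated a large family of them as realizations of one nonlinear rescaling (NR) method, built from a scaling function $\psi$. They proved dual convergence and ergodic primal convergence when $\psi'$ is logarithmically convex and the minimizations are exact. They also introduced the exponential penalty-modified barrier functions (EPMBF), in which the singular part of a barrier is replaced by an exponential. Approximate minimization was one of their reasons for doing so, but they left its analysis open [8, Section 7].

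Our first contribution is to identify the scaling functions for which their theorem survives summable errors. We work with a fixed parameter, on convex programs with a Slater point and a nonempty bounded optimal set. The derivative $\psi'$ is logarithmically convex and $\psi''$ is Lipschitz near zero. The answer, Theorem 4.3, depends on how the error is measured.

- All summable errors in value are tolerated exactly when $\psi''/\psi'$ is bounded and $t\psi'(t)$ is bounded above. The first condition allows at most exponential growth on the left, and the second at most logarithmic growth on the right. The logarithmic EPMBF of [8] reaches both limits.
- All summable gradient residuals are tolerated exactly when the domain of $\psi$ is bounded from the left.

These two classes are disjoint. Sufficiency is proved in Section 3, after the method is described in Section 2. Necessity is proved in Section 4, using one $C^\infty$ program with three variables and three constraints.

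Our second contribution is quantitative. One might expect a modified barrier merely to need a faster schedule of value errors, for instance a geometric one. Section 5 shows that much more is needed. On a linear program with three variables and four constraints, and from suitable initial multipliers, the logarithmic modified barrier method can diverge although $1/\varepsilon_s$ is at least a tower of exponentials of height $\lfloor s/2\rfloor+\nu$. Here $\nu$ is any prescribed constant. If the height exceeds $s/2$ by an amount tending to infinity, the method converges on every program in our class. For the hyperbolic barrier on linear programs the threshold is doubly exponential, and its base is the golden ratio. These are worst-case statements: any point meeting the tolerance may be returned. Section 6 lists some remaining questions.

We close the introduction with the earlier work on inexact multiplier methods. For the quadratic method, Xu [13] obtained ergodic rates under summable value errors. Teboulle [10] and Kiwiel [5] analyzed $\varphi$-divergence and Bregman proximal methods with $\varepsilon$-subgradients. Applied to the dual, their conditions require the dual function to be finite at the updated multiplier. For the NR update on a linear program, this happens only if the minimization was exact. For Bregman multiplier methods, Eckstein [2] gave a criterion involving the norms of both the gradient and the primal iterate. Theorem 4.3 shows that summability of the gradient norms alone does not suffice for the exponential method. Laude [6] treats a relative error test for Bregman methods with an added primal proximal term. For NR methods, gradient tests have been justified under second-order or strong convexity assumptions and for a large parameter [3,12]. All these results are sufficient conditions. We know of no earlier characterization of the scaling functions that tolerate errors, and of no lower bound like those of Section 5.

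Two devices below are borrowed. The use of the relative entropy as an almost decreasing quantity comes from Iusem, Svaiter and Teboulle [4]. The derivation of ergodic feasibility from the product form of the multipliers comes from [8,11]; see [14] for rates in the exact Bregman case.

## 2. The inexact nonlinear rescaling method

Let $f,-g_1,\dots,-g_m:\mathbb R^n\to\mathbb R$ be convex and continuously differentiable, and consider

$$(P)\qquad f^*=\min\{f(x): g_i(x)\ge 0,\ i=1,\dots,m\}.$$

We always assume:

- (P1) The optimal set is nonempty and bounded.
- (P2) Some point satisfies all the constraints strictly.

Put $L(x,u)=f(x)-\langle u,g(x)\rangle$ and $h(u)=\inf_xL(x,u)$. The dual function $h$ is upper semicontinuous, and its maximum over $u\ge0$ is attained and equals $f^*$. Every dual optimal $u^*$ satisfies

$$f(x)-f^*\ge\langle u^*,g(x)\rangle\qquad\forall x. \tag{2.1}$$

For $u\ge0$ we write $|u|=\sum_iu_i$. The letters $c,C$ denote positive constants that never depend on the iteration index.

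Let $\Psi$ be the class of $C^2$ functions $\psi$ on an interval $(a,\infty)$, $-\infty\le a<0$, such that:

- (S1) $\psi(0)=0$, $\psi'(0)=1$, $\psi'>0$ and $\psi''<0$.
- (S2) $\psi'(t)\to0$ as $t\to\infty$, and $\psi'(t)\to\infty$ as $t\downarrow a$.
- (S3) $\log\psi'$ is convex.
- (S4) $\psi''$ is Lipschitz near $0$.

Condition (S3) is assumption (A6) of [8], and (S4) holds in all the examples given there. We call $\psi$ a *barrier* if $a>-\infty$.

Fix $\mu>0$. On $\Omega=\{x:\mu g_i(x)>a\ \forall i\}$ define

$$F(x,u)=f(x)-\mu^{-1}\sum_{i=1}^mu_i\psi(\mu g_i(x)).$$

A *run* consists of a vector $u^0>0$, points $x^s\in\Omega$ for $s\ge1$, and the multipliers

$$u_i^s=u_i^{s-1}\psi'(\mu g_i(x^s)),\qquad i=1,\dots,m.$$

Its *value errors* and *gradient residuals* are

$$\varepsilon_s=F(x^s,u^{s-1})-\inf_\Omega F(\cdot,u^{s-1}),\qquad r_s=\|\nabla_xF(x^s,u^{s-1})\|.$$

A step is *exact* if $\varepsilon_s=0$, or equivalently $r_s=0$. The run is *convergent* if

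1. $u^s$ converges to an optimal dual solution,
2. $f(x^s)\to f^*$,
3. the averages $\bar x^s=s^{-1}\sum_{k=1}^sx^k$ are bounded and all their limit points are optimal.

These are the conclusions of [8, Theorem 4.9], except for $h(u^s)\to f^*$. That one must be omitted, since $h(u^s)=-\infty$ after any inexact step on a linear program.

**Definition 2.1.** A function $\psi\in\Psi$ is *value stable* if, on every problem $(P)$, every run with $\sum\varepsilon_s<\infty$ is convergent. It is *gradient stable* if the same holds for every run with $\sum r_s<\infty$.

Let $\kappa=-\psi''(0)$. Replacing $\psi(t)$, $g$, $u$, $\mu$ by $\kappa\psi(t/\kappa)$, $\kappa\mu g$, $u/(\kappa\mu)$, $1$ changes neither $F$ nor the errors. Stability therefore does not depend on $\mu$. Until the end of Section 4 we assume that $\mu=1$ and $\psi''(0)=-1$.

Write $w=\psi'$ and $\ell=-\log w$. Then $\ell$ is concave and increasing, with $\ell(0)=0$ and $\ell'(0)=1$. With (S4) this gives

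$$\ell(t)\le t,\qquad w(t)=1-t+O(t^2)\quad(t\to0). \tag{2.2}$$

The following two conditions are unaffected by the normalization.

- (E) The function $\ell'=-\psi''/\psi'$ is bounded on $(a,\infty)$.
- (L) The function $t\psi'(t)$ is bounded on $(0,\infty)$.

By (S2), condition (E) implies $a=-\infty$.

**Lemma 2.2.** *(a) With $t^\pm=\max(\pm t,0)$, we have $f(x)+C\sum_ig_i(x)^-\ge c\|x\|-C$ for all $x$.*

*(b) For every $u>0$ the function $F(\cdot,u)$ attains its minimum on $\Omega$, and this minimum is at least $h(u)$.*

**Proof.** The convex function $(f-f^*)^++\sum_ig_i^-$ has a nonempty bounded zero set, so it is at least $c\|x\|-C$. By (2.1), $(f-f^*)^-\le|u^*|\sum_ig_i^-$. This proves (a).

For $\delta\in(0,1)$, the tangents to $\psi$ with slopes $\delta$ and $1/\delta$ give $-\psi(t)\ge t^-/\delta-\delta t^+-C_\delta$. Concavity gives $g_i(x)^+\le C(1+\|x\|)$. Taking $\delta$ small and using (a), we see that $F(\cdot,u)$ is coercive. Hence a minimizing sequence has a limit point.

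If this point were on the boundary of $\Omega$, then $\psi(a+)$ would be finite and $F(\cdot,u)$ would extend continuously to it. By (S2), the directional derivative toward a feasible point would be $-\infty$, a contradiction. Finally, $F\ge L$ because $\psi(t)\le t$. $\square$

We compare each step of a run with an exact step from the same multiplier. Let $\hat x^s$ minimize $F(\cdot,u^{s-1})$, and put

$$t^s=g(x^s),\qquad \tau^s=g(\hat x^s),\qquad v_i^s=u_i^{s-1}w(\tau_i^s).$$

Then $\nabla_xL(\hat x^s,v^s)=0$, so $h(v^s)=L(\hat x^s,v^s)$. The vector $v^s$ is the entropy-like proximal point of $u^{s-1}$ described in [8, Section 3]. Define

$$B(t,\tau)=\psi(\tau)+w(\tau)(t-\tau)-\psi(t)\ge0.$$

**Lemma 2.3.** *Every run satisfies*

$$\sum_iu_i^{s-1}B(t_i^s,\tau_i^s)\le\varepsilon_s, \tag{2.3}$$

$$f(x^s)\le h(v^s)+2\varepsilon_s+2\sum_iu_i^{s-1}\big[\psi(t_i^s)-\psi(t_i^s/2)\big]. \tag{2.4}$$

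**Proof.** Let $\mathcal B$ be the left side of (2.3). Substituting the definitions gives

$$\varepsilon_s=[L(x^s,v^s)-h(v^s)]+\mathcal B.$$

The bracket is nonnegative, which proves (2.3). The same identity reads $f(x^s)=h(v^s)+\varepsilon_s-\mathcal B+\langle v^s,t^s\rangle$. The inequality $B(t/2,\tau)\ge0$ is equivalent to

$$w(\tau)t\le2B(t,\tau)+2[\psi(t)-\psi(t/2)].$$

Use this to bound $\langle v^s,t^s\rangle$, and apply (2.3). $\square$

## 3. Convergence analysis

This section proves the sufficient conditions. For both error measures the argument has three steps:

1. a summable bound on the movement of the multipliers;
2. an upper bound on $f(x^s)$ that telescopes;
3. convergence of the relative entropy to each optimal multiplier.

We begin with the last step. For $p\ge0$ and $u>0$ let

$$K(p,u)=\sum_i\Big(p_i\log\frac{p_i}{u_i}-p_i+u_i\Big),\qquad H(p,u)=\sum_i(\sqrt{p_i}-\sqrt{u_i})^2 .$$

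We use the elementary inequalities $H\le K$ and $|u|\le2K(p,u)+2|p|$. For a dual optimal $u^*$ put $K_s=K(u^*,u^s)$. By (2.1) and (2.2), every run satisfies

$$K_s-K_{s-1}=\sum_iu_i^*\ell(t_i^s)+|u^s|-|u^{s-1}|\le f(x^s)-f^*+|u^s|-|u^{s-1}|. \tag{3.1}$$

**Lemma 3.1.** *Suppose that a run satisfies*

$$f(x^s)\le\Lambda_s+|u^{s-1}|-|u^s|+e_s \tag{3.2}$$

*with $\Lambda_s\le f^*$, $e_s\ge0$ and $\sum e_s<\infty$. Then $\{u^s\}$ is bounded and $\Lambda_s\to f^*$. If, in addition, the limit points of $\{u^s\}$ are dual optimal, then the run is convergent.*

**Proof.** By (3.1) and (3.2), $K_s\le K_{s-1}-(f^*-\Lambda_s)+e_s$. Hence $K_s$ converges, $\{u^s\}$ is bounded, and $\Lambda_s\to f^*$.

Now take for $u^*$ a limit point of $\{u^s\}$. Then $K_s\to0$ along a subsequence, hence along the whole sequence, and so $u^s\to u^*$. It follows from (3.2) that $\limsup f(x^s)\le f^*$, and from (3.1) that $\liminf f(x^s)\ge f^*$.

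Summing (3.2) and using convexity gives $f(\bar x^s)\le f^*+C/s$. Moreover,

$$g_i(\bar x^s)\ge\frac1s\sum_{k=1}^st_i^k\ge\frac1s\sum_{k=1}^s\ell(t_i^k)=\frac1s\log\frac{u_i^0}{u_i^s}\ge-\frac Cs .$$

By Lemma 2.2(a) the averages are bounded, and their limit points are optimal. $\square$

The first two steps rest on three scalar inequalities. Let $\chi_\beta(t)=\beta(1-e^{-t/\beta})$.

**Lemma 3.2.** *For all $t>a$,*

$$tw(t)+w(t)-1\le Ct(1-w(t)). \tag{3.3}$$

*If (L) holds, there is $\beta\ge2$ such that, for all $t>a$,*

$$2[\psi(t)-\psi(t/2)]+w(t)-1\le C\big(1-\sqrt{w(t)}\big)^2, \tag{3.4}$$

$$\chi_\beta(t)-tw(t)\ge c\big(1-\sqrt{w(t)}\big)^2. \tag{3.5}$$

**Proof.** The function $\chi_\beta(t)=\int_0^te^{-r/\beta}dr$ is nondecreasing in $\beta$, and it tends to $t$ locally uniformly as $\beta\to\infty$.

As $t\to0$, the left sides of (3.3) and (3.4) are $O(t^2)$ by (2.2). Also $t(1-w)\sim t^2$, $(1-\sqrt w)^2\sim t^2/4$ and $\chi_2(t)-tw\sim3t^2/4$. Thus all three inequalities hold on some interval $[-\delta,\delta]$, for every $\beta\ge2$.

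Let $t\le-\delta$. The left sides of (3.3) and (3.4) are at most $w(t)-1$. This suffices because $w(t)\ge w(-\delta)>1$. Further, $\chi_\beta(t)\ge\chi_2(t)\ge te^{-t/2}\ge t\sqrt{w(t)}$ by (2.2). Hence the left side of (3.5) is at least $|t|(w-\sqrt w)\ge\delta(\sqrt w-1)^2$.

Let $t\ge\delta$, so that $w(t)\le w(\delta)<1$. The left side of (3.3) is at most $t$, which proves (3.3). Now let $M=\sup_{t>0}tw(t)<\infty$. The left side of (3.4) is at most $tw(t/2)\le2M$, which proves (3.4).

For (3.5), put $\theta=(1+w(\delta))/2$ and $T=\max(\delta,2M+2)$. Choose $\beta\ge2$ with $\chi_\beta(t)\ge\theta t$ on $[\delta,T]$. The left side of (3.5) is then at least $(\theta-w(\delta))\delta$ on $[\delta,T]$, and at least $\theta T-M\ge1$ beyond $T$. $\square$

The next proposition will also be applied to barriers in Section 5.

**Proposition 3.3.** *Assume (L). Every run with $\sum_s\big(\varepsilon_s+K(v^s,u^s)\big)<\infty$ is convergent.*

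**Proof.** Minimizing over $p$ shows that $\langle\tau,p\rangle+\beta K(p,u)\ge\sum_iu_i\chi_\beta(\tau_i)$. Since $h(v^s)\le L(\hat x^{s+1},v^s)$, this and (3.5) give

$$\begin{aligned}h(v^{s+1})-h(v^s)&\ge\langle\tau^{s+1},v^s-v^{s+1}\rangle\\&\ge\sum_iu_i^s\big[\chi_\beta(\tau_i^{s+1})-\tau_i^{s+1}w(\tau_i^{s+1})\big]-\beta K(v^s,u^s)\\&\ge cH(u^s,v^{s+1})-\beta K(v^s,u^s).\end{aligned}$$

The value $h(v^1)$ is finite and $h(v^s)\le f^*$. Hence $\sum H(u^s,v^{s+1})<\infty$. Because

$$H(u^{s-1},u^s)\le2H(u^{s-1},v^s)+2K(v^s,u^s),$$

the sequence $H(u^{s-1},u^s)$ is summable too.

By (2.4) and (3.4), inequality (3.2) holds with $\Lambda_s=h(v^s)$ and $e_s=2\varepsilon_s+CH(u^{s-1},u^s)$. So $\{u^s\}$ is bounded and $h(v^s)\to f^*$. Since $H(v^s,u^s)\to0$, the sequences $\{u^s\}$ and $\{v^s\}$ have the same limit points. These are optimal by upper semicontinuity, and Lemma 3.1 applies. $\square$

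**Corollary 3.4.** *If (E) and (L) hold, then $\psi$ is value stable.*

**Proof.** Let $\ell'\le b$. Then

$$w(\tau)\log\frac{w(\tau)}{w(t)}-w(\tau)+w(t)=\int_\tau^t\ell'(r)\,[w(\tau)-w(r)]\,dr\le b\,B(t,\tau).$$

By (2.3), $K(v^s,u^s)\le b\,\varepsilon_s$. $\square$

**Proposition 3.5.** *(a) For every $\psi\in\Psi$, every exact run is convergent and satisfies $h(u^s)\to f^*$.*

*(b) Every barrier in $\Psi$ is gradient stable.*

Part (a) is the result of [8]. It comes out of the proof of (b), and we need it in Section 4.

**Proof.** Let $x^*$ be optimal and put $r_0=0$. Define

$$l_s=L(x^s,u^s),\qquad X_s=\|x^s-x^*\|,\qquad W_s=1+\sum_{k=1}^s(r_{k-1}+r_k)X_k,$$

$$D_s=\langle t^s,u^{s-1}-u^s\rangle=\sum_iu_i^{s-1}t_i^s(1-w(t_i^s))\ge0.$$

Since $\nabla_xL(x^s,u^s)=\nabla_xF(x^s,u^{s-1})$, convexity gives

$$l_s\le L(x,u^s)+r_s\|x-x^s\|\qquad\forall x. \tag{3.6}$$

Taking $x=x^*$ and $x=x^{s+1}$, we get

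$$l_s\le f^*+r_sX_s,\qquad l_s+D_{s+1}\le l_{s+1}+r_s(X_s+X_{s+1}).$$

Summation yields $\sum_{k\le s}D_k\le CW_s$.

Now $f(x^s)=l_s+\langle u^s,t^s\rangle$. By (3.3), inequality (3.2) therefore holds with

$$\Lambda_s=l_s-r_sX_s\le f^*,\qquad e_s=r_sX_s+CD_s,\qquad\text{and}\qquad\sum_{k\le s}e_k\le CW_s .$$

For an exact run $W_s=1$ and $\Lambda_s=h(u^s)$. Lemma 3.1 and the upper semicontinuity of $h$ then give (a).

Let $a>-\infty$ and $\sum r_s<\infty$. By (3.1) and (3.2), $K_s\le CW_s$. Hence $|u^s|\le CW_s$, and (3.2) gives $f(x^s)\le CW_s$. Since $g_i(x^s)>a$, Lemma 2.2(a) gives $X_s\le CW_s$. Thus

$$W_s-W_{s-1}\le C(r_{s-1}+r_s)W_s .$$

The coefficients are summable, so $W_s$ is bounded. Consequently $\{x^s\}$ is bounded and $\sum e_s<\infty$. Lemma 3.1 shows that $\{u^s\}$ is bounded and $l_s\to f^*$. By (3.6), every limit point $\bar u$ satisfies $f^*\le L(x,\bar u)$ for all $x$, and so is dual optimal. Lemma 3.1 completes the proof. $\square$

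## 4. Unstable scaling functions

We now show that the conditions of Section 3 are necessary. Let $\sigma:\mathbb R\to\mathbb R$ be a convex nondecreasing $C^\infty$ function with $\sigma(r)=0$ for $r\le0$ and $\sigma(r)=r-1$ for $r\ge2$. Define

$$\rho(y,z)=\sqrt{1+\sigma(y)^2+z^2},\qquad q(y,z)=\sigma\big(\rho(y,z)-z-1\big).$$

The function $q$ is convex, $C^\infty$ and nonnegative, and it vanishes whenever $y\le0\le z$. In the variables $x=(\xi,y,z)$ consider

$$(Q)\qquad\min\{e^\xi:\ \xi-q(y,z)\ge0,\ \ 1+y\ge0,\ \ 1-z\ge0\}.$$

The origin is optimal, $f^*=1$, and $(1,0,0)$ is a Slater point. At an optimal point we have $\xi=q=0$, so $\rho<z+3\le4$. Together with $y\ge-1$ this gives (P1). The optimality conditions at the origin show that the only optimal multiplier is $(1,0,0)$. By Proposition 3.5(a), every exact run on $(Q)$ satisfies

$$u^s\to(1,0,0),\qquad h(u^s)\to1. \tag{4.1}$$

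Each construction below first takes many exact steps, so that the last two constraints carry almost no weight in $F$. One inexact step then suffices.

**Proposition 4.1.** *Suppose that (E) fails. For all $u^0>0$, $N\ge3$ and $\eta>0$, there is a finite run on $(Q)$ with $\sum\varepsilon_s\le\eta$ whose last multiplier satisfies $|u|\ge N$.*

**Proof.** The function $\ell'$ is nonincreasing and unbounded, so $\ell'(t)\to\infty$ as $t\downarrow a$. If $\ell'\ge b$ on $(a,t_0]$, where $t_0<0$, then $w\le-w'/b$ there. Hence $|\psi(t)|\le|\psi(t_0)|+w(t)/b$ for $t<t_0$. It follows that $|\psi(t)|/w(t)\to0$ as $t\downarrow a$.

Take $s$ exact steps, and write $u=u^s$ and $t=w^{-1}(N/u_2)$. By (4.1), $t\to a$ as $s\to\infty$. For large $s$ choose $x^{s+1}=(0,t-1,0)$. Then $g(x^{s+1})=(0,t,1)$, so $u_2^{s+1}=N$. By Lemma 2.2(b),

$$\varepsilon_{s+1}\le1+N|\psi(t)|/w(t)-h(u),$$

which tends to zero as $s\to\infty$. $\square$

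The other two constructions use distant points at which $q$ is large but nearly flat.

**Proposition 4.2.** *Suppose that $a=-\infty$, and let $u^0>0$, $N\ge3$ and $\eta>0$.*

*(a) There is a finite run on $(Q)$ with $\sum r_s\le\eta$ whose last multiplier satisfies $|u|\ge N/2$.*

*(b) If (L) fails, there is a finite run on $(Q)$ with $\sum\varepsilon_s\le\eta$ whose last multiplier satisfies $|u|\ge N$.*

**Proof.** Put $\theta=w^{-1}(N)<0$ and $R=\log N-\theta+2>3$. For $y\ge2$ let

$$z=\frac{1+(y-1)^2-R^2}{2R},\qquad p(y)=(\log N,y,z).$$

At this point $\rho=z+R\ge(y-1)^2/(2R)$ and $q=R-2$. Hence $g_1(p(y))=\theta$, and a step to $p(y)$ multiplies $u_1$ by $N$. We also have $\nabla q=((y-1)/\rho,\,-R/\rho)$, and therefore

$$\nabla_xF(p(y),u)=\Big(N(1-u_1),\ \ \frac{u_1N(y-1)}\rho-u_2w(1+y),\ \ u_3w(1-z)-\frac{u_1NR}\rho\Big). \tag{4.2}$$

(a) Fix $y$ so large that $N(y-1+R)/\rho\le\eta/2$. By (4.1) and (4.2), after enough exact steps we have $\|\nabla_xF(p(y),u^s)\|\le\eta$ and $u_1^s\ge1/2$. Take $x^{s+1}=p(y)$.

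(b) By (4.2), $p(y)$ is an exact minimizer for the multiplier $(1,\alpha,\gamma)$, where

$$\alpha=\frac{N(y-1)}{\rho\,w(1+y)}\le\frac{2NR}{(y-1)\,w(1+y)},\qquad\gamma=\frac{NR}{\rho\,w(1-z)} .$$

As $y\to\infty$ we have $z\to\infty$ and $\gamma\to0$. Since (L) fails, $\liminf_{y\to\infty}\alpha=0$. Fix $y$ with $\alpha+\gamma\le\eta/2$. It remains to reach the multiplier $(1,\alpha,\gamma)$ with a small error.

Take $s$ exact steps, write $u=u^s$, and put

$$t_1=w^{-1}(1/u_1),\qquad t_2=w^{-1}(\alpha/u_2),\qquad t_3=w^{-1}(\gamma/u_3).$$

By (4.1), $t_1\to0$, and $t_2,t_3<0$ for large $s$. Choose $x^{s+1}=(t_1,t_2-1,1-t_3)$. Then $q=0$ there, $g(x^{s+1})=(t_1,t_2,t_3)$ and $u^{s+1}=(1,\alpha,\gamma)$.

For $t\le0$ we have $\ell'(t)\ge1$, and hence $-\psi(t)\le w(t)-1$. By Lemma 2.2(b),

$$\varepsilon_{s+1}\le e^{t_1}-u_1\psi(t_1)+\alpha+\gamma-h(u).$$

The right side tends to $\alpha+\gamma$, so it is at most $\eta$ for large $s$. The exact step $x^{s+2}=p(y)$ now gives $u_1^{s+2}=N$. $\square$

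We can now state the characterization.

**Theorem 4.3.** *Let $\psi\in\Psi$ and $\mu>0$.*

*(i) The function $\psi$ is value stable if and only if (E) and (L) hold.*

*(ii) The function $\psi$ is gradient stable if and only if it is a barrier.*

*(iii) No $\psi\in\Psi$ is both value stable and gradient stable.*

*Each instability occurs on problem $(Q)$, with its constraints scaled by $1/(\kappa\mu)$, from every $u^0>0$. The total error can be made arbitrarily small, and the multipliers are unbounded.*

**Proof.** Sufficiency is given by Corollary 3.4 and Proposition 3.5(b). For necessity, concatenate the finite runs of Proposition 4.1 or 4.2, each starting from the last multiplier of its predecessor. In the $j$th one take $N=j+2$ and error bound $2^{-j}\eta$. The total error is at most $\eta$ and $\limsup|u^s|=\infty$. Statement (iii) follows because (E) implies $a=-\infty$. $\square$

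## 5. Examples

We apply these results to the scaling functions of [8]. For the two barriers we also determine how small the value errors must be. We keep $\mu=1$, which costs nothing since $g$ and $u$ can be rescaled, but we no longer normalize $\psi''(0)$. Lemmas 2.2 and 2.3 and Proposition 3.3 do not depend on that normalization.

### 5.1. The exponential method and the EPMBF

The function $\psi(t)=1-e^{-t}$ satisfies (E) and (L). So do the two EPMBF of [8, Section 6],

$$\psi(t)=\begin{cases}\log(1+t),&t\ge-\frac12,\\1-\log2-e^{-2t-1},&t\le-\frac12,\end{cases}\qquad\qquad\psi(t)=\begin{cases}t/(1+t),&t\ge-\frac12,\\-e^{-4t-2},&t\le-\frac12,\end{cases}$$

for which $\sup\ell'$ equals $2$ and $4$ respectively. All three are value stable, and none is gradient stable.

An exponential branch is not enough by itself. If one is attached in the same way to $2(\sqrt{1+t}-1)$, the result belongs to $\Psi$ and violates (L). It is therefore stable in neither sense.

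### 5.2. The logarithmic modified barrier

We first record two estimates valid for both $\psi(t)=\log(1+t)$ and $\psi(t)=t/(1+t)$. Both functions satisfy (L) and have $a=-1$. Consider a run with bounded value errors, and put

$$U_s=1+|u^s|,\qquad V_s=1+\max_i1/u_i^s .$$

Since $\psi(t)-\psi(t/2)\le1$, inequality (2.4) gives $f(x^s)\le CU_{s-1}$, and likewise $f(\hat x^s)\le CU_{s-1}$. By Lemma 2.2(a) and the concavity of $g_i$,

$$1+t_i^s\le CU_{s-1},\qquad1+\tau_i^s\le CU_{s-1}. \tag{5.1}$$

By (2.1), $f^*\ge h(v^s)=f(\hat x^s)-\langle v^s,\tau^s\rangle\ge f^*-|u^*|-\langle v^s,\tau^s\rangle$. For the logarithmic barrier, $v_i^s\tau_i^s=u_i^{s-1}-v_i^s$. For the hyperbolic barrier, $v_i^s\tau_i^s=(u_i^{s-1}v_i^s)^{1/2}-v_i^s\le(u_i^{s-1}-v_i^s)/2$. In both cases

$$|v^s|\le|u^{s-1}|+2|u^*|\le CU_{s-1}. \tag{5.2}$$

The lower bounds use the linear programs

$$(LP_k)\qquad\min\{\xi:\ \xi+y_j\ge0,\ \ \xi-y_j\ge0,\ \ j=1,\dots,k\}.$$

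Each has a Slater point and the unique solution $0$. Its multipliers come in pairs $(u_{j+},u_{j-})$. We call a pair *balanced* if its entries are equal. A vector $u\ge0$ is dual optimal exactly when all pairs are balanced and $|u|=1$.

Let $T_0=1$ and $T_{j+1}=e^{T_j}$.

**Theorem 5.1.** *Let $\psi(t)=\log(1+t)$.*

*(i) For every integer $\nu\ge0$ there is a run on $(LP_2)$, starting from a dual optimal $u^0$ that depends on $\nu$, such that*

$$\varepsilon_s\le1/T_{\nu+\lfloor s/2\rfloor} \tag{5.3}$$

*for all $s$, while $\{u^s\}$ is unbounded and $f(\bar x^s)\to+\infty$.*

*(ii) Consider a run on any problem $(P)$. If for every $\nu$ inequality (5.3) holds for all large $s$, then the run is convergent.*

**Proof.** (i) Put $S_j=u_{j+}+u_{j-}$ and $S=S_1+S_2$. At the point

$$\xi=S-1,\qquad y_j=S(u_{j+}-u_{j-})/S_j,$$

the update gives the value $S_j/(2S)$ to both entries of pair $j$. The new multiplier is dual optimal, so $\nabla_xF=0$ and this point is the exact step.

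We may assume that $\nu\ge2$, so that $T_\nu>6$. Let $P_k=T_{\nu+k}^3$. We arrange that $u^{2k}$ consists of a small pair $(p,p)$ and a large pair $(\frac12-p,\frac12-p)$, where $p=1/P_k$. For $k=0$ this defines $u^0$. Such a multiplier has $\min F=0$, attained at the origin.

At step $2k+1$ take $\xi=0$, and take $y_j=0$ for the large pair. For the small pair take $y_j\in[0,1)$ with

$$\frac1{1-y_j^2}=G:=\frac{(P_k-2)(P_{k+1}-2)}4\ge1 .$$

Since $G\le P_{k+1}^2$, the error is

$$\varepsilon_{2k+1}=p\log G\le\frac{6T_{\nu+k}}{T_{\nu+k}^3}\le\frac1{T_{\nu+k}} .$$

The large pair is unchanged, and the sum of the small pair becomes $2pG$. Thus

$$|u^{2k+1}|=1-2p+2pG=(\tfrac12-p)P_{k+1}\ge P_{k+1}/4 .$$

Let step $2k+2$ be exact. The formerly large pair receives the entries $(1-2p)/(2|u^{2k+1}|)=1/P_{k+1}$. The pairs have exchanged roles, and the induction continues. Finally, $f(x^{2k+1})=0$ and $f(x^{2k+2})\ge P_{k+1}/4-1$, so $f(\bar x^s)\to\infty$.

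(ii) Fix $i$ and let $\omega=(1+t_i^s)/(1+\tau_i^s)=v_i^s/u_i^s$. By (2.3),

$$B(t_i^s,\tau_i^s)=\omega-1-\log\omega\le\varepsilon_sV_{s-1}. \tag{5.4}$$

Hence $1/\omega\le\exp(1+\varepsilon_sV_{s-1})$. With (5.1) and (5.2) this gives, for a fixed $C\ge1$,

$$U_s\le CU_{s-1}e^{CV_{s-1}},\qquad V_s\le CU_{s-1}V_{s-1}.$$

Put $Z_s=CU_sV_s$. Then $V_{s+1}\le Z_s$ and $U_{s+1}\le Z_se^{CZ_s}$. One more step gives

$$Z_{s+2}\le C^3Z_s^3e^{3CZ_s}\le e^{6CZ_s}.$$

So $Y_s=12CZ_s$ satisfies $Y_{s+2}\le Y_se^{Y_s/2}\le e^{Y_s}$. Choosing $\nu$ with $Y_0,Y_1\le T_\nu$, we obtain $U_sV_s\le T_{\nu+\lfloor s/2\rfloor}$ for all $s$. The hypothesis, applied with $\nu+1$, now gives $\sum\varepsilon_sU_{s-1}V_{s-1}<\infty$.

By (5.4), $\omega$ therefore stays in a compact subinterval of $(0,\infty)$. On such an interval, $\log\omega-1+1/\omega\le C(\omega-1-\log\omega)$. Using (5.2) and (5.4), we get $K(v^s,u^s)\le C\varepsilon_sU_{s-1}V_{s-1}$. Proposition 3.3 applies. $\square$

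**Remark 5.2.** The run in (i) can be started from $u^0=(1,1,1,1)$ if the objective is replaced by $\gamma\xi$ with $\gamma=\gamma(\nu)>0$ small. This replacement multiplies the multipliers and errors of the construction by $\gamma$. Two exact steps lead to $u^2=\frac\gamma4(1,1,1,1)$. We then continue as above from $k=1$, with $P_1$ replaced by $4$. The error $\varepsilon_3$ is $\gamma$ times a number depending only on $\nu$, so (5.3) holds for small $\gamma$.

### 5.3. The hyperbolic modified barrier

Let $\lambda_*=(1+\sqrt5)/2$.

**Theorem 5.3.** *Let $\psi(t)=t/(1+t)$, and consider runs with $\varepsilon_s\le\exp(-\lambda^s)$ for all $s$.*

*(i) If $1<\lambda<\lambda_*$, there is such a run on some $(LP_k)$ with $f(x^s)\to+\infty$.*

*(ii) If $\lambda>\lambda_*$ and $(P)$ is a linear program, every such run is convergent. If $\lambda>2$, this holds for every problem $(P)$.*

**Proof.** (i) On $(LP_k)$ put $\zeta=1+\xi$ and $y_j=\zeta\eta_j$, with $\zeta>0$ and $|\eta_j|<1$. Then

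$$F=\zeta-1-|u|+\frac1\zeta\sum_j\Big(\frac{u_{j+}}{1+\eta_j}+\frac{u_{j-}}{1-\eta_j}\Big).$$

The minimum of the $j$th bracket over $\eta_j$ is $S_j=\frac12(\sqrt{u_{j+}}+\sqrt{u_{j-}})^2$. We call $S_j$ the *weight* of pair $j$, and put $S=\sum_jS_j$. The exact step has $\zeta=\sqrt S$, and it produces balanced pairs with weights $S_j/S$.

Suppose that pair $j$ is balanced, and alter the exact step only by taking $1/(1-\eta_j^2)=G\ge1$. The error is then $S_j(G-1)/\sqrt S$, and the new weight of pair $j$ is $S_jG^2/S$. The other pairs are updated as in the exact step.

Since $1<\lambda<\lambda_*$, we can choose $k\ge2$ with $\delta:=\lambda^{-1}+\lambda^{-2}-1-\lambda^{-k}>0$. For integers $i$ and $s$ put

$$A_i=\exp(2\lambda^i/\delta),\qquad\Sigma_s=A_{s-k+1}+\dots+A_s .$$

We arrange that in $u^s$ the pair with index $i$ modulo $k$ has weight $A_i/\Sigma_{s-1}$ for $s-k<i\le s$, and is balanced if $i<s$. Choose $u^0$ accordingly.

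At step $s+1$ we have $S=\Sigma_s/\Sigma_{s-1}$. Alter the pair with $i=s+1-k$, using $G=(A_{s+1}/A_{s+1-k})^{1/2}$. This yields the required form of $u^{s+1}$, and

$$\varepsilon_{s+1}\le\Big(\frac{A_{s+1}A_{s+1-k}}{\Sigma_s\Sigma_{s-1}}\Big)^{1/2}\le\Big(\frac{A_{s+1}A_{s+1-k}}{A_sA_{s-1}}\Big)^{1/2}=\exp(-\lambda^{s+1}).$$

Meanwhile $1+f(x^{s+1})=\sqrt S\ge(A_s/(kA_{s-1}))^{1/2}\to\infty$.

(ii) With $\omega=(1+t_i^s)/(1+\tau_i^s)$ we now have

$$u_i^s=v_i^s/\omega^2,\qquad B(t_i^s,\tau_i^s)=\frac{\omega+1/\omega-2}{1+\tau_i^s}. \tag{5.5}$$

By (2.3), $u_i^{s-1}/(1+t_i^s)\le\varepsilon_s+2u_i^{s-1}/(1+\tau_i^s)$. Squaring and dividing by $u_i^{s-1}$ gives $u_i^s\le2\varepsilon_s^2/u_i^{s-1}+8v_i^s$. With (5.1) and (5.2) we obtain

$$U_s\le C(U_{s-1}+V_{s-1}),\qquad V_s\le CU_{s-1}^{\,d}V_{s-1}, \tag{5.6}$$

where $d=2$.

We claim that $d=1$ is admissible for a linear program. Write the polyhedron $\{x:g_i(x)\ge-1\ \forall i\}$ as $\Pi+\mathcal C$, where $\Pi$ is a polytope and $\mathcal C$ is the recession cone. Let $I$ be the set of indices $i$ for which the linear part of $g_i$ is positive somewhere on $\mathcal C$. The other linear parts vanish on $\mathcal C$. By adding directions, we find $b\in\mathcal C$ on which the linear parts indexed by $I$ are all at least $1$.

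Put $U=U_{s-1}$. Choose $x'\in\Pi$ with $x^s\in x'+\mathcal C$, and let $x''=x'+\sqrt U\,b$. For $i\notin I$ we have $g_i(x'')=t_i^s$. For $i\in I$ we have

$$\psi(g_i(x''))\ge1-U^{-1/2}\ge\psi(t_i^s)-U^{-1/2}.$$

Comparing the values of $F$ at $x^s$ and $x''$ gives $f(x^s)\le f(x'')+\sqrt U+\varepsilon_s\le C\sqrt U$. By Lemma 2.2(a), $1+t_i^s\le C\sqrt U$, which proves the claim.

Let $\lambda_d$ be the positive root of $\lambda^2=\lambda+d$, so that $\lambda_1=\lambda_*$ and $\lambda_2=2$. Take $C\ge1$ in (5.6) and put $c=\log(2C)$. For large $M$, induction on (5.6) gives

$$\log U_s\le M\lambda_d^s-c,\qquad\log V_s\le M\lambda_d^{s+1}-2c .$$

Since $\lambda>\lambda_d$, it follows that $\sum\varepsilon_sU_{s-1}^2V_{s-1}<\infty$.

By (2.3), (5.1) and (5.5), $\omega+1/\omega-2\le C\varepsilon_sU_{s-1}V_{s-1}$. So $\omega$ stays in a compact subinterval of $(0,\infty)$, on which $2\log\omega-1+\omega^{-2}\le C(\omega+1/\omega-2)$. With (5.2), this gives $K(v^s,u^s)\le C\varepsilon_sU_{s-1}^2V_{s-1}$. Proposition 3.3 applies. $\square$

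## 6. Concluding remarks

With exact minimization, all functions in $\Psi$ obey the same convergence theorem. With inexact minimization, the stopping test must match the scaling function. Gradient tests suit modified barriers. Value tests suit the exponential method and the two EPMBF of [8]. Attaching an exponential branch to the logarithmic barrier relaxes the required accuracy in value from a tower of exponentials to summability. This supports the proposal in [8], although for a different reason: the divergent runs of Section 5 never leave the domain of the barrier.

Several questions remain. The runs of Section 4 place their errors at widely separated steps, and we have not characterized the functions that tolerate all *nonincreasing* summable tolerances. For the hyperbolic barrier on nonlinear programs, Theorem 5.3 only places the critical base in $[\lambda_*,2]$. Our examples choose the approximate minimizer adversarially, and a particular inner solver may avoid such points. Finally, scaling functions with a quadratic branch violate (S3) and are not covered by Theorem 4.3.

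## References

[1] D.P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods* (Academic Press, New York, 1982).

[2] J. Eckstein, A practical general approximation criterion for methods of multipliers based on Bregman distances, *Mathematical Programming* 96 (2003) 61–86.

[3] I. Griva and R.A. Polyak, Primal-dual nonlinear rescaling method with dynamic scaling parameter update, *Mathematical Programming* 106 (2006) 237–259.

[4] A.N. Iusem, B.F. Svaiter and M. Teboulle, Entropy-like proximal methods in convex programming, *Mathematics of Operations Research* 19 (1994) 790–814.

[5] K.C. Kiwiel, Proximal minimization methods with generalized Bregman functions, *SIAM Journal on Control and Optimization* 35 (1997) 1142–1168.

[6] E. Laude, All roads lead to Rome: Path-following augmented Lagrangian methods via Bregman proximal regularization, arXiv:2602.15710 (2026).

[7] R.A. Polyak, Modified barrier functions (theory and methods), *Mathematical Programming* 54 (1992) 177–222.

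[8] R. Polyak and M. Teboulle, Nonlinear rescaling and proximal-like methods in convex optimization, *Mathematical Programming* 76 (1997) 265–284.

[9] R.T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, *Mathematics of Operations Research* 1 (1976) 97–116.

[10] M. Teboulle, Convergence of proximal-like algorithms, *SIAM Journal on Optimization* 7 (1997) 1069–1083.

[11] P. Tseng and D.P. Bertsekas, On the convergence of the exponential multiplier method for convex programming, *Mathematical Programming* 60 (1993) 1–19.

[12] B. Wei, W.B. Haskell and S. Zhao, A randomized nonlinear rescaling method in large-scale constrained convex optimization, arXiv:2003.10888 (2020).

[13] Y. Xu, Iteration complexity of inexact augmented Lagrangian methods for constrained convex programming, *Mathematical Programming* 185 (2021) 199–244.

[14] S. Yan and N. He, Bregman augmented Lagrangian method and its acceleration, arXiv:2002.06315 (2020).
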